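# Does Job Size Information Help or Hurt the Gittins Policy's Response Time Tail in the M/G/1?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gittins policy minimizes mean response time in the M/G/1 whether job sizes are known, unknown, or partly known. Its response time tail has been characterized in the first two cases. We ask how the tail depends on the information. We fix the size distribution and allow any information about each job, revealed on arrival or during service, subject to a mild regularity condition on the Gittins rank.

For heavy-tailed (intermediately regularly varying) sizes, information makes no asymptotic difference: Gittins is tail-optimal, uniformly over all information structures. For light-tailed (Class I) sizes, we find the decay rate of Gittins with first-come, first-served tiebreaking under every information structure. No other way of breaking ties does better, which proves a conjecture of Scully and van Kreveld. For non-deterministic sizes in this class, we then determine all decay rates that information can produce. A size estimate with Gaussian noise gives the worst rate, whatever the noise level. A single explicit bit per job gives the best rate, at every load.

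## 1 Introduction

A scheduler usually knows something about its jobs without knowing their sizes. It may see a job's class, receive a noisy prediction, or watch the job pass through stages. The *Gittins* policy converts such information into priorities, and it minimizes mean response time in the M/G/1 under very general job models [5, 16].

The tail of Gittins's response time $T$ is understood at the two extremes of information.

- With *full information*, Gittins is Shortest Remaining Processing Time (SRPT). It is tail-optimal for heavy-tailed sizes and typically tail-pessimal for light-tailed sizes [12, 13, 14].
- With *no information* beyond the size distribution, Scully and van Kreveld [18] show that Gittins is tail-optimal for heavy-tailed sizes. For light-tailed sizes it can be optimal, intermediate, or pessimal.

More information cannot worsen the optimal mean, because the scheduler can ignore it. But Gittins does not ignore it, and the tail is not Gittins's objective. Partial information also creates a new danger: a small job can look enormous and be treated accordingly.

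**Question 1.1.** For heavy-tailed sizes, can partial information destroy Gittins's tail optimality?

**Question 1.2.** For light-tailed sizes, how does Gittins's decay rate depend on the information it has, and on how it breaks ties?

A system designer often decides which predictions reach the scheduler. This suggests a third question.

**Question 1.3.** What should Gittins be told about each job to make its tail as light as possible?

We answer these questions for intermediately regularly varying sizes and for the light-tailed class of [18], under the model assumptions of Section 3.

- *Heavy-tailed case:* Gittins is tail-optimal under every information structure, with uniform convergence (Theorem 4.2).
- *General case:* One explicit tail bound holds for all size distributions, loads, and information structures (Theorem 4.3).
- *Light-tailed case:* We compute the decay rate under First-Come, First-Served (FCFS) tiebreaking and show that no tiebreaking rule improves it (Theorem 5.3). The no-information case of the latter statement was conjectured in [18, Section 11.1].
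- *Light-tailed case:* For non-deterministic sizes, the attainable decay rates form an explicit interval, and one bit per job attains its top (Theorem 5.5).

For a continuous size distribution $X$ with bounded expected remaining size, the best bit reports whether $X>c$, where
$$\mathbf E[X\mid X>c]=\sup_a \mathbf E[X-a\mid X>a].$$

## 2 Prior Work

### 2.1 Tail Asymptotics of Gittins and Related Policies

The closest work is [18], which builds on [19] and on the SOAP analysis of rank-based policies [17]. There, a job's rank is a deterministic function of its age, and the heavy-tailed proof uses the fact that a job of size $x$ always has rank $O(x)$. Both properties fail under partial information. Wierman and Nuyens [21] obtain tail results for policies that use inexact sizes, but they require deterministic bounds on the errors.

Our decay rate formula has the form of the low-priority decay rate in a two-class priority queue [2, 14]. Without information it reduces to the formula in [18, Section 9]. The new points are that it holds for every information structure and that it bounds every tiebreaking rule.

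### 2.2 Scheduling with Partial Information

Several recent policies use full or partial information to optimize the leading constant of a light response time tail [3, 6, 23]. They do not aim to minimize the mean. In particular, the Gittins-type policy of [6] differs from the one studied here.

One-bit size advice has been studied as a cheap substitute for exact sizes when minimizing the mean [4, 9, 11]. For Gittins's decay rate, we find that one bit can be strictly better than exact sizes. Optimizing over what a decision maker is told is the viewpoint of Bayesian persuasion [7].

### 2.3 Techniques We Borrow

Relevant work, recycled jobs, and a job's worst rank come from SOAP [17]. The first inequality of Lemma 6.1 is a general-filtration form of a known property of the "Gittins game" ([15], [18, Section 8.1]). Its exponential version follows by the classical argument of Khas'minskii. The link between the largest Gittins rank and the largest expected remaining size goes back, without information, to Aalto, Ayesta, and Righter [1]. We prove the versions we need.

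## 3 Model, Information Structures, and the Gittins Policy

Jobs arrive as a Poisson process of rate $\lambda$. Sizes are distributed as $X>0$, and $\rho=\lambda\mathbf E[X]<1$. Write $\overline F(x)=\mathbf P[X>x]$, and let $x_{\max}\le\infty$ be the essential supremum of $X$. A job's *age* is the service it has received. Preemption and sharing are free.

**Definition 3.1.** An *information structure* is a filtration $(\mathcal F_a)_{a\ge0}$, satisfying the usual conditions, for which the job's size $X$ is a stopping time. Jobs, together with their information, are i.i.d.

Here $\mathcal F_a$ is what the scheduler knows about a job of age $a$. In a *label structure*, the scheduler sees a random variable $L$ on arrival and afterwards sees only whether the job has completed. No information means $L$ is constant, and full information means $L=X$.

**Definition 3.2.** The *Gittins rank* is a process $(r(a))_{0\le a<X}$ such that for every stopping time $\sigma$, on $\{\sigma<X\}$,
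$$r(\sigma)=\operatorname*{ess\,inf}_{\tau}\frac{\mathbf E[\tau-\sigma\mid\mathcal F_\sigma]}{\mathbf P[\tau=X\mid\mathcal F_\sigma]}.\tag{3.1}$$
The infimum is over stopping times with $\sigma<\tau\le X$ on that event.

**Standing assumption.** We consider information structures in which $r$ has a progressively measurable version whose paths are upper semicontinuous from the right.

This is automatic for every label structure and every size distribution. Indeed, if $\overline F_L$ is the conditional tail given $L$, then
$$r(a)=\inf_{b>a}\frac{\int_a^b\overline F_L(x)\,dx}{\overline F_L(a)-\overline F_L(b)},$$
an infimum of right-continuous functions of $a$. It is also automatic for jobs that evolve as observed finite-state Markov chains.

Policies are work-conserving, make no use of jobs yet to arrive, and start afresh whenever the system empties. We write $T$ for the stationary response time. A job present at time $t$ is *in service* at $t$ if its age is strictly larger at all later times. It is *$w$-recycled* if its rank is below $w$ but was at least $w$ at some earlier age.

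**Definition 3.3.** A *Gittins policy* is any policy satisfying the following.

- (G1) A job in service has the least rank among the jobs present.
- (G2) For every $w$, at most one job at a time is $w$-recycled.

Condition (G2) follows from (G1) for any tiebreaking rule that serves one job at a time. It permits sharing among jobs whose ranks are constant or increasing, and it holds under the SOAP conventions used in [18]. It forbids carrying two tied jobs down in rank together, as when SRPT shares the server between two equal jobs until both finish. That behavior does not minimize the mean. A similar condition appears in continuous-time bandit theory [8].

Our results apply to every policy meeting Definition 3.3. When we specify FCFS tiebreaking, we use only one of its properties: a job with the largest possible rank is never in service while an earlier arrival is present.

## 4 Heavy-Tailed Job Sizes

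### 4.1 Background on Heavy-Tailed Job Sizes

**Definition 4.1.** The distribution $X$ is *intermediately regularly varying* if $x_{\max}=\infty$ and
$$\lim_{\varepsilon\downarrow0}\liminf_{x\to\infty}\frac{\overline F((1+\varepsilon)x)}{\overline F(x)}=1.$$
Following [18, 22], a policy is *tail-optimal* if $\mathbf P[T>t]\sim\overline F((1-\rho)t)$.

The heavy-tailed class of [18] also requires the tail to decay faster than $x^{-\alpha}$ for some $\alpha>1$. We need only a finite mean.

Definition 4.1 implies that $\overline F(x/2)/\overline F(x)$ is bounded. So there are constants $K,\beta$ such that
$$\overline F(t/v)\le K\max\{1,v\}^\beta\,\overline F(t)\qquad\text{for all }t,v>0.\tag{4.1}$$

### 4.2 Results for the Heavy-Tailed Case

**Theorem 4.2.** *If $X$ is intermediately regularly varying, then every Gittins policy is tail-optimal under every information structure. Moreover, for fixed $\lambda$ and $X$,*
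$$\lim_{t\to\infty}\ \sup\left|\frac{\mathbf P[T>t]}{\overline F((1-\rho)t)}-1\right|=0,$$
*where the supremum is over all information structures and Gittins policies.*

The proof also gives a bound that needs no assumption on the tail of $X$.

**Theorem 4.3.** *For every size distribution, information structure, and Gittins policy, and for all $t>0$ and $\varepsilon\in(0,1-\rho)$,*
$$\mathbf P[T>t]\le\overline F((1-\rho-\varepsilon)t)+4\,\mathbf E\!\left[\exp\!\left(-\frac{\varepsilon^2t}{8X}\right)\right].$$

Taking $\varepsilon=(1-\rho)/2$ and integrating gives $\mathbf E[T^k]\le C_k(1-\rho)^{-2k}\mathbf E[X^k]$ for all $k>0$, with $C_k$ depending only on $k$. So whatever Gittins is told, $T$ has exactly the same finite moments as $X$.

## 5 Light-Tailed Job Sizes

### 5.1 Background on Light-Tailed Job Sizes

**Definition 5.1.** The distribution $X$ is *nicely light-tailed* if $\{s:\mathbf E[e^{sX}]<\infty\}$ is open. The *decay rate* of $T$ is $d(T)=\lim_{t\to\infty}-t^{-1}\log\mathbf P[T>t]$.

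This is the class used in [18], called Class I in [2]. For a random variable $0\le Y\le X$, let $\psi_Y(s)=\lambda(\mathbf E[e^{sY}]-1)$. There is a unique $\gamma>0$ with $\psi_X(\gamma)=\gamma$, and $1<\psi_X'(\gamma)<\infty$. Define
$$D(Y)=\max_{0\le s\le\gamma}\{s-\psi_Y(s)\}.$$

Among work-conserving policies, the best decay rate is that of FCFS, namely $D(0)=\gamma$ [20]. The worst is that of the busy period, namely $D(X)$ [10]. Policies attaining these rates are called *log-tail-optimal* and *log-tail-pessimal*.

We use two properties of $D$.

- *Monotonicity.* Making $Y$ stochastically larger decreases $D(Y)$, strictly so if the distribution changes. Strictness holds because $\psi_Y'(0)<1$, so the maximizing $s$ is positive.
- *Continuity.* If $0\le Y_n\le X$ and $Y_n\to Y$ almost surely, then $|D(Y_n)-D(Y)|\le\lambda\mathbf E|e^{\gamma Y_n}-e^{\gamma Y}|\to0$.

### 5.2 Results for the Light-Tailed Case

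**Definition 5.2.** A job's *worst rank* is $R=\sup_{a<X}r(a)$. The *top rank* $r^*\le\infty$ is the essential supremum of $R$. A job's *top age* $A$ is the first age at which its rank equals $r^*$, with $A=X$ if there is none.

The top rank is a constant, while the top age is random. Neither depends on $\lambda$.

**Theorem 5.3.** *Let $X$ be nicely light-tailed, and fix any information structure. Every Gittins policy satisfies*
$$\limsup_{t\to\infty}-\frac1t\log\mathbf P[T>t]\le D(A).$$
*With FCFS tiebreaking, $d(T)=D(A)$. That policy is log-tail-optimal if and only if $A=0$ almost surely, and log-tail-pessimal if and only if $A=X$ almost surely.*

Applied with no information, this proves the tiebreaking conjecture of [18, Section 11.1].

We now vary the information. Write $X=q(U)$, where $q$ is the quantile function and $U$ is uniform on $(0,1)$.

**Definition 5.4.** The *$p$-bit* is the label that calls a job *long* if $U>1-p$ and *short* otherwise. Let
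$$X_p=X\,\mathbf 1(U\le1-p),\qquad h(p)=\mathbf E[X\mid U>1-p],\qquad m^*=\sup_{0\le a<x_{\max}}\mathbf E[X-a\mid X>a].$$
Let $p^*$ be the largest $p\in(0,1]$ with $h(p)\ge m^*$, and let $p^*=0$ if there is none.

**Theorem 5.5.** *Let $X$ be nicely light-tailed and not deterministic. As the information structure varies, the decay rate $D(A)$ takes exactly the values in*
$$[D(X),\,D(X_{p^*})].$$
*More precisely:*

1. *Every information structure has $A\ge_{\mathrm{st}}X_{p^*}$.*
2. *For $0<p\le p^*$, the $p$-bit has $A=X_p$.*
3. *The label $X+N$, where $N$ is independent Gaussian noise of any positive variance, has $A=X$.*
4. *We have $p^*>0$ if and only if $m^*<\infty$, and $p^*=1$ if and only if $m^*=\mathbf E[X]$.*

The condition $m^*=\mathbf E[X]$ says that $X$ is New Better than Used in Expectation. So information can make Gittins log-tail-optimal only when it is already so without information. In that case, an arbitrarily weak Gaussian signal moves it from optimal to pessimal.

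The condition $m^*<\infty$ is the one under which [18, Section 5.2] avoids pessimality by perturbing the rank function, at a small cost in the mean. By Theorem 5.5, it is exactly the condition under which information can avoid pessimality. Supplying a label never raises the optimal mean.

**Example.** Since $\psi_A(s)\ge\lambda s\mathbf E[A]$, we have $\gamma-\psi_A(\gamma)\le D(A)\le\gamma(1-\lambda\mathbf E[A])$. As $\rho\uparrow1$ we have $\gamma\to0$, and so $D(A)/\gamma\to1-\mathbf E[A]/\mathbf E[X]$.

Take $\overline F(x)=\frac12e^{-x}+\frac12e^{-2x}$. Then $m^*=1$, and the best threshold solves $2c(1+e^c)=1$, giving $c\approx0.222$.

| What Gittins is told | Limit of $d(T)/\gamma$ as $\rho\uparrow1$ |
|---|---|
| Nothing | $0$ |
| Which exponential the size was drawn from | $2/3$ |
| Whether $X>c$ | $\approx0.96$ |
| The exact size | $0$ |

### 5.3 Proof Organization

Section 6 gives three bounds that hold under every information structure. Section 7 uses them to prove Theorems 4.2 and 4.3. Sections 8 and 9 prove Theorems 5.3 and 5.5. One optimal stopping argument is deferred to Appendix A.

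## 6 Ranks and Relevant Work

For $w>0$ and a stopping time $\sigma\le X$, let
$$H_w(\sigma)=\inf\{a\in[\sigma,X):r(a)\ge w\},$$
with $H_w(\sigma)=X$ if the set is empty. This is a stopping time. By the standing assumption, the rank at age $H_w(\sigma)$ is at least $w$ whenever $H_w(\sigma)<X$.

Put $S_w=H_w(0)$. Put $Z_w(a)=H_w(a)-a$ for $a<X$, and $Z_w(a)=0$ otherwise. The *relevant work* $V_w$ is the sum of $Z_w$ over all jobs present, each evaluated at its current age. It is at most the total work $W$.

For a job attribute $Y$, let $\Sigma_Y(s,t]$ be the sum of $Y$ over jobs arriving in $(s,t]$, and let $\Sigma_Y(t)=\Sigma_Y(0,t]$.

The first lemma says that a job cannot look small for long.

**Lemma 6.1.** *For every stopping time $\sigma\le X$, we have $\mathbf E[H_w(\sigma)-\sigma\mid\mathcal F_\sigma]\le w$. For all $a\ge0$ and $0\le\theta<1/w$,*
$$\mathbf E[e^{\theta Z_w(a)}\mid\mathcal F_a]\le\frac1{1-\theta w}.$$

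The proof is in Appendix A. Since $Z_w(a)=S_w-a$ on the event $\{a<S_w\}\in\mathcal F_a$, the lemma gives
$$\lambda\,\mathbf E\int_0^{S_w}e^{\theta u}\,du=\lambda\,\mathbf E\int_0^{S_w}e^{\theta Z_w(a)}\,da\le\frac{\rho}{1-\theta w}.\tag{6.1}$$

The second lemma says that looking large is not much more common than being large.

**Lemma 6.2.** $\mathbf P[R>w]\le\mathbf P[S_w<X]\le2\overline F(w/2)$.

*Proof.* The first inequality is immediate. On $\{S_w<X\}$ we have $r(S_w)\ge w$. Taking $\tau=\min\{S_w+w/2,X\}$ in (3.1) gives $w\,\mathbf P[\tau=X\mid\mathcal F_{S_w}]\le w/2$. So on this event, $X>w/2$ has conditional probability at least $1/2$. ∎

The third bound concerns the whole queue. Its right-hand side is the moment generating function of the work in an M/M/1 with load $\rho$ and mean job size $w$.

**Proposition 6.3.** *Under any Gittins policy, the stationary relevant work satisfies, for $0<\theta w<1-\rho$,*
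$$\mathbf E[e^{\theta V_w}]\le1+\frac{\rho\,\theta w}{1-\rho-\theta w}.$$

*Proof.* We drop the subscript $w$. The ages at which a job has rank below $w$ split into maximal intervals, which we call *segments*. By the standing assumption, each has positive length and ends at an age where the job completes or has rank at least $w$. The initial segment is $[0,S)$, if $S>0$. We call the others recycled and denote their lengths by $\ell_1,\ell_2,\dots$.

Consider a maximal time interval $J$ on which $V>0$. By (G1), a job that has rank at least $w$ at some time in $J$ receives no further service in $J$. Hence, on $J$, the process $V$ falls at unit rate and jumps by $S$ at each arrival.

It also follows that a job contributing to $V$ during $J$ is of one of two kinds:

- It is in its initial segment. By maximality of $J$, it then arrived during $J$.
- It has been in one recycled segment since the start of $J$. By (G2), there is at most one such job.

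Each recycled segment is served within a single interval $J$.

Fix $y>0$. The process $(V-y)^+$ falls at unit rate while $V>y$. So the time in a busy period during which $V>y$ is at most
$$\sum_{\text{jobs}}\left(\int_0^S\mathbf 1(V^-+u>y)\,du+\sum_k(\ell_k-y)^+\right),$$
where $V^-$ is the relevant work that the job finds on arrival.

An arriving job is independent of $V^-$. Because arrivals are Poisson, $V^-$ has the stationary distribution of $V$. With $G(y)=\mathbf P[V>y]$, the renewal-reward theorem therefore gives
$$G(y)\le\int_0^y\lambda\mathbf P[S>u]\,G(y-u)\,du+g(y),\tag{6.2}$$
where
$$g(y)=\lambda\mathbf E\Big[(S-y)^++\sum_k(\ell_k-y)^+\Big]=\lambda\mathbf E\int_0^X\mathbf 1(Z(a)>y)\,da.$$

The kernel $k(u)=\lambda\mathbf P[S>u]$ has mass at most $\rho<1$, and $G\le1$. Iterating (6.2) thus gives $G\le\sum_{n\ge0}k^{*n}*g$. By (6.1) and Lemma 6.1,
$$\int_0^\infty e^{\theta u}k(u)\,du\le\frac\rho{1-\theta w},\qquad\int_0^\infty e^{\theta y}g(y)\,dy=\lambda\mathbf E\int_0^X\frac{e^{\theta Z(a)}-1}\theta\,da\le\frac{\rho w}{1-\theta w}.$$
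Summing the geometric series gives $\int_0^\infty e^{\theta y}G(y)\,dy\le\rho w/(1-\rho-\theta w)$. The claim follows from $\mathbf E[e^{\theta V}]=1+\theta\int_0^\infty e^{\theta y}G(y)\,dy$. ∎

## 7 Heavy-Tailed Job Sizes: Information Does Not Matter

Consider a tagged job arriving to the stationary system at time $0$, with size $X$ and worst rank $R$. The tagged job, the state it finds, and the later arrivals are independent. Fix $\varepsilon\in(0,1-\rho)$.

### 7.1 Upper Bounds

*Proof of Theorem 4.3.* Condition on the tagged job and take any $w>R$. The relevant work is positive as long as the tagged job is present, so it evolves as in the proof of Proposition 6.3. Hence
$$T>t\quad\Longrightarrow\quad X+V_w+\Sigma_{S_w}(t)>t,$$
where $V_w$ is the relevant work found on arrival. If also $X\le(1-\rho-\varepsilon)t$, then the following event occurs:
$$\mathcal B_w=\{V_w+\Sigma_{S_w}(t)>(\rho+\varepsilon)t\}.$$

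Take $\theta=\varepsilon/(2w)$. Proposition 6.3 gives $\mathbf E[e^{\theta V_w}]\le2$. By (6.1),
$$\log\mathbf E[e^{\theta\Sigma_{S_w}(t)}]\le\frac{\theta\rho t}{1-\varepsilon/2}\le\theta(\rho+\varepsilon/2)t.$$
Chernoff's bound yields $\mathbf P[\mathcal B_w]\le2e^{-\varepsilon^2t/(4w)}$. Letting $w\downarrow R$ and averaging over the tagged job,
$$\mathbf P[T>t]\le\overline F((1-\rho-\varepsilon)t)+2\,\mathbf E[e^{-\varepsilon^2t/(4R)}].$$
Finally, for any $z>0$, Lemma 6.2 gives
$$\mathbf E[e^{-z/R}]=\int_0^\infty e^{-u}\,\mathbf P[R>z/u]\,du\le2\int_0^\infty e^{-u}\,\overline F\Big(\frac z{2u}\Big)du=2\,\mathbf E[e^{-z/(2X)}].\tag{7.1}$$
Taking $z=\varepsilon^2t/4$ completes the proof. ∎

*Proof of the upper bound in Theorem 4.2.* The event $\mathcal B_w$ has a second bound:
$$\mathbf P[\mathcal B_w]\le\eta(t):=\mathbf P[W+\Sigma_X(t)>(\rho+\varepsilon)t].$$
The function $\eta$ depends on neither the information nor the policy, and $\eta(t)\to0$ by the law of large numbers. Using the geometric mean of the two bounds in the argument above,
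$$\mathbf P[T>t]\le\overline F((1-\rho-\varepsilon)t)+\sqrt{2\eta(t)}\;\mathbf E[e^{-\varepsilon^2t/(8R)}].$$
By (7.1) and (4.1), the expectation is at most
$$2K\,\overline F(t)\int_0^\infty e^{-u}\max\{1,16u/\varepsilon^2\}^\beta\,du.$$
So $\mathbf P[T>t]\le\overline F((1-\rho-\varepsilon)t)+o(\overline F(t))$, uniformly. Divide by $\overline F((1-\rho)t)$, let $t\to\infty$, and then let $\varepsilon\downarrow0$ using Definition 4.1. ∎

### 7.2 Lower Bound

*Proof of the lower bound in Theorem 4.2.* By Lemma 6.2, for every $x$,
$$\mathbf E[X-S_w]\le\mathbf E[X;\,X>x]+2x\overline F(w/2).$$
So we can fix $w$, independently of the information structure, such that $\lambda\mathbf E[X-S_w]\le\varepsilon^2$.

Let $\mathcal L$ be the event that the tagged job has $X\ge\varepsilon t$ and has rank below $w$ at all ages in $[X-\varepsilon t,X)$. If $\varepsilon t>1$, then on $\mathcal L$ we have $Z_w(a)\ge\varepsilon t-1$ on an interval of ages of length $1$. Lemma 6.1 with $\theta=1/(2w)$ gives
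$$\mathbf P[\mathcal L]\le\mathbf E\int_0^X\mathbf 1(Z_w(a)\ge\varepsilon t-1)\,da\le2\mathbf E[X]\,e^{-(\varepsilon t-1)/(2w)}.$$
This is $o(\overline F(t))$, because (4.1) bounds $\overline F(t)$ below by a power of $t$.

Suppose that $X>(1-\rho+3\varepsilon)t$, that $\mathcal L$ fails, and that $T\le t$. At some time $\tau\le t$, the tagged job is in service with age at least $X-\varepsilon t$ and rank at least $w$. By (G1), every job arriving in $(0,\tau]$ has by then received at least its $S_w$ units of service. Hence $\tau\ge X-\varepsilon t+\Sigma_{S_w}(\tau)$, which implies
$$\sup_{s\le t}\{s-\Sigma_X(s)\}+\Sigma_{X-S_w}(t)>(1-\rho+2\varepsilon)t.\tag{7.2}$$

By the strong law, the supremum exceeds $(1-\rho+\varepsilon)t$ with probability $o(1)$. By Markov's inequality, the second term exceeds $\varepsilon t$ with probability at most $\varepsilon$. The event (7.2) is independent of the tagged job, so
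$$\mathbf P[T>t]\ge(1-\varepsilon-o(1))\,\overline F((1-\rho+3\varepsilon)t)-o(\overline F(t)).$$
The error terms depend on neither the information nor the policy. Divide by $\overline F((1-\rho)t)$, let $t\to\infty$, and let $\varepsilon\downarrow0$. ∎

**Remark 7.1.** Tail optimality survives errors in the rank. Suppose the policy instead uses a process $\tilde r$ that meets the standing assumption and satisfies $r\le\tilde r\le\kappa r$ for a constant $\kappa$. Then $Z_w$ can only shrink, and Lemma 6.2 holds with $\overline F(w/(2\kappa))$ on the right. The proof of Theorem 4.2 uses nothing else about the rank.

## 8 Light-Tailed Job Sizes: The Decay Rate and Tiebreaking

This section proves Theorem 5.3.

### 8.1 The Top Rank

**Lemma 8.1.**

1. *If $r^*<\infty$, then $\mathbf E[X-\sigma\mid\mathcal F_\sigma]\le r^*\mathbf 1(\sigma<X)$ for every stopping time $\sigma\le X$, with equality for $\sigma=A$.*
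2. *As $w\uparrow r^*$, we have $S_w\uparrow A$ almost surely.*

*Proof.* Taking $\tau=X$ in (3.1) shows that
$$r(\sigma)\le\mathbf E[X-\sigma\mid\mathcal F_\sigma]\quad\text{on }\{\sigma<X\}.\tag{8.1}$$

(1) For $w>r^*$ we have $H_w(\sigma)=X$, so the inequality follows from Lemma 6.1. Equality at $A=S_{r^*}$ follows from (8.1).

(2) If $r^*=\infty$, Lemma 6.2 shows that $R<\infty$ and $S_w\uparrow X=A$. Otherwise, let $\sigma=\lim_{w\uparrow r^*}S_w$, a stopping time with $\sigma\le A$. By (8.1),
$$\mathbf E[X-S_w]\ge w\,\mathbf P[S_w<X]\ge w\,\mathbf P[\sigma<X].$$
Hence $\mathbf E[X-\sigma]\ge r^*\mathbf P[\sigma<X]$, and the inequality in (1) is an equality at $\sigma$.

Let $\tau$ be as in (3.1). Subtracting (1) at $\tau$ from this equality gives, on $\{\sigma<X\}$,
$$\mathbf E[\tau-\sigma\mid\mathcal F_\sigma]\ge r^*-r^*\mathbf P[\tau<X\mid\mathcal F_\sigma]=r^*\mathbf P[\tau=X\mid\mathcal F_\sigma].$$
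So $r(\sigma)\ge r^*$ on that event, which means $A\le\sigma$. ∎

### 8.2 FCFS Tiebreaking Achieves $D(A)$

Under FCFS tiebreaking, no later arrival is served beyond its top age while the tagged job is present. So $T>t$ implies $W+X+\Sigma_A(t)>t$, where the three terms are independent. For $0<s<\gamma$, the Pollaczek–Khinchine formula gives $\mathbf E[e^{sW}]<\infty$, and
$$\mathbf P[T>t]\le\mathbf E[e^{sW}]\,\mathbf E[e^{sX}]\,e^{-t(s-\psi_A(s))}.$$
Optimizing over $s$ gives
$$\liminf_{t\to\infty}-\frac1t\log\mathbf P[T>t]\ge D(A).\tag{8.2}$$

### 8.3 No Tiebreaking Rule Beats $D(A)$

A tiebreaking rule might favor any particular tagged job. We therefore build up a backlog and show that *some* job in it must wait.

**Proposition 8.2.** *Let $X$ be nicely light-tailed and $0<w<r^*$. Every Gittins policy satisfies*
$$\limsup_{t\to\infty}-\frac1t\log\mathbf P[T>t]\le D(S_w).$$

*Proof.* Write $S=S_w$, and call a job *high* if $S<X$. Since $w<r^*$, jobs are high with positive probability.

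Let $s\in(0,\gamma]$ attain the maximum defining $D(S)$, and put $v=1-\psi_S'(s)$. Optimality of $s$ gives $v\ge0$ and $(\gamma-s)v=0$. Fix $\varepsilon\in(0,1)$, and put
$$u=\frac{v+\varepsilon}{\psi_X'(\gamma)-1}.$$

*Step 1: a rare arrival pattern.* Let $\mathcal E$ be the event that all of the following hold.

- (a) $|\Sigma_X(ut)-(u+v+\varepsilon)t|\le\varepsilon t/4$.
- (b) $|\Sigma_S(ut,ut+z]-(1-v)z|\le\varepsilon t/4$ for all $z\in[0,t]$.
- (c) Every job arriving in $(0,ut+t]$ has size at most $\varepsilon t/8$.
- (d) A high job arrives in $(ut,ut+\varepsilon t]$.

Define a probability measure $\mathbf Q$ by
$$\log\frac{d\mathbf Q}{d\mathbf P}=\gamma\Sigma_X(ut)-\gamma ut+s\Sigma_S(ut,ut+t]-t\psi_S(s).$$
Under $\mathbf Q$, the marked arrival process is still Poisson. Its intensity is multiplied by $e^{\gamma X}$ on $(0,ut]$ and by $e^{sS}$ on $(ut,ut+t]$. Thus $\Sigma_X$ has drift $\psi_X'(\gamma)$ on the first interval, and $\Sigma_S$ has drift $1-v$ on the second.

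By the strong law, (a) and (b) hold with $\mathbf Q$-probability tending to $1$. The same is true of (c), because $\mathbf E[Xe^{\gamma X}]<\infty$, and of (d), because high jobs arrive at a positive rate.

On $\mathcal E$, the log-density is at most
$$t\big(\gamma v+s(1-v)-\psi_S(s)+2\gamma\varepsilon\big)=t\big(D(S)+2\gamma\varepsilon\big).$$
Therefore
$$\mathbf P[\mathcal E]\ge(1-o(1))\,e^{-t(D(S)+2\gamma\varepsilon)}.\tag{8.3}$$

*Step 2: on $\mathcal E$, some job waits.* Let $t_0$ be the arrival time of the first high job after time $ut$. Call the jobs arriving in $(0,t_0]$ *old*. Let $t_1$ be the first time, not before $t_0$, at which the high old jobs have total remaining size at most $\varepsilon t/4$.

At time $t_1$, some high old job is present and is not $w$-recycled. If $t_1=t_0$, take the job that has just arrived. If $t_1>t_0$, the total remaining size is exactly $\varepsilon t/4$. Then (c) shows that at least two high old jobs are present, and (G2) shows that one of them is not recycled.

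This job either has rank at least $w$ or has yet to reach its age $S<X$. In both cases it is in service with rank at least $w$ at some time $\tau\ge t_1$.

By (G1), no job present at $\tau$ has rank below $w$. So every job arriving in $(0,\tau]$ has received at least its $S$ units of service. In particular, the old jobs that are not high have completed, so the old jobs have total remaining size at most $\varepsilon t/4$. Counting the service given during $(0,\tau]$,
$$\tau\ge\Sigma_X(ut)-\varepsilon t/4+\Sigma_S(ut,\tau].$$
If $\tau=ut+z$ with $z\le t$, then (a) and (b) make the right-hand side at least $\tau+v(t-z)+\varepsilon t/4>\tau$, which is impossible. Hence $\tau>ut+t$. By (d), our job has response time greater than $(1-\varepsilon)t$.

*Step 3: from some job to a typical job.* In the stationary system, the expected number of jobs that arrive in $(0,ut+t]$ and have response time greater than $(1-\varepsilon)t$ is
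$$\lambda(u+1)t\,\mathbf P[T>(1-\varepsilon)t].$$
By Step 2, this is at least $\mathbf P[\mathcal E]$. By (8.3), the limit superior in the proposition is at most $(D(S)+2\gamma\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 5.3.* Let $w\uparrow r^*$ in Proposition 8.2. By Lemma 8.1(2) and continuity of $D$, we have $D(S_w)\to D(A)$. This proves the bound for every Gittins policy. With (8.2), it gives $d(T)=D(A)$ under FCFS tiebreaking. The last statement follows from $0\le A\le X$ and strict monotonicity of $D$. ∎

## 9 Light-Tailed Job Sizes: One Bit Is the Best Information

By Theorem 5.3, good information sends many jobs to the top rank early. The obstacle is that a job at the top rank must have expected remaining size at least $m^*$. This limits how many jobs can get there.

*Proof of Theorem 5.5.* The function $h$ is continuous and nonincreasing, with $h(1)=\mathbf E[X]\le m^*$ and $h(0+)=x_{\max}$.

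(1) Let $p=\mathbf P[A<X]$. If $p=0$, then $A=X$ and there is nothing to prove. Otherwise $r^*<\infty$.

Lemma 8.1(1) with $\sigma=\min\{a,X\}$ gives $\mathbf E[(X-a)^+]\le r^*\overline F(a)$ for all $a$. Hence $m^*\le r^*$. Among events of probability $p$, the integral of $X$ is largest on the top $p$-fraction of sizes. Combining this with the equality in Lemma 8.1(1),
$$p\,h(p)\ge\mathbf E[X;\,A<X]\ge\mathbf E[X-A]=p\,r^*\ge p\,m^*.$$
So $p\le p^*$. Since $A=X$ outside an event of probability $p$, for all $y\ge0$ we have
$$\mathbf P[A>y]\ge(\overline F(y)-p^*)^+=\mathbf P[X_{p^*}>y].$$

(2) Since $p\le p^*$, we have $h(p)\ge m^*$. A long job's size has tail $\min\{1,\overline F(a)/p\}$. Its expected remaining size at age $a$ is $h(p)-a$ if $\overline F(a)\ge p$, and is $\mathbf E[X-a\mid X>a]\le m^*$ otherwise. Both are at most $h(p)$, so by (8.1) its rank never exceeds $h(p)$.

The same bound gives, for every $b>0$,
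$$\mathbf E[\min\{X,b\}\mid\text{long}]=h(p)-\mathbf E[(X-b)^+\mid\text{long}]\ge h(p)\,\mathbf P[X\le b\mid\text{long}].$$
So a long job has rank exactly $h(p)$ at age $0$.

A short job has size at most $h(p)$, so its rank at any age $a>0$ is at most $h(p)-a$. At age $0$ its rank is at most $\mathbf E[X\mid\text{short}]$, which is less than $h(p)$ because $X$ is not deterministic.

Thus $r^*=h(p)$, long jobs have $A=0$, and short jobs have $A=X$. That is, $A=X_p$.

(3) We may take the noise to be centered, with variance $\nu$. Given the label $L=y$, the distribution of $X$ is its original distribution reweighted by $\exp((xy-x^2/2)/\nu)$. This distribution is not deterministic, and its mean tends to $x_{\max}$ as $y\to\infty$. Since $L$ has full support, Lemma 8.1(1) with $\sigma=0$ gives $r^*\ge x_{\max}$.

If $x_{\max}=\infty$, then $r^*=\infty$ and $A=X$. Otherwise the rank is at most $\mathbf E[X\mid L]<x_{\max}$ at age $0$, and at most $x_{\max}-a$ at age $a>0$. The top rank is never reached, so again $A=X$.

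(4) We have $p^*=1$ exactly when $h(1)\ge m^*$, that is, when $m^*=\mathbf E[X]$. If $m^*=\infty$, then $p^*=0$.

If $m^*<\infty$, then $p^*>0$ follows once we know $m^*<x_{\max}=h(0+)$. This is clear when $x_{\max}=\infty$. Otherwise it holds because $\mathbf E[X-a\mid X>a]$ is at most $x_{\max}-a$ and tends to $\mathbf E[X]<x_{\max}$ as $a\downarrow0$.

Finally, (1) and monotonicity of $D$ place every value of $D(A)$ in $[D(X),D(X_{p^*})]$. Part (3) attains the lower endpoint. The map $p\mapsto D(X_p)$ is continuous on $[0,p^*]$ and $X_0=X$, so part (2) attains every other point. ∎

## 10 Conclusion

### 10.1 Returning to the Motivating Questions

The answer to Question 1.1 is no, for all intermediately regularly varying sizes. Gittins can be wrong about an individual job. But its ranks are computed from true conditional probabilities, and Lemmas 6.1 and 6.2 show that this makes its errors too brief and too rare to affect the asymptotic tail.

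For nicely light-tailed sizes, the answer to Question 1.2 is that FCFS is a best tiebreaking rule, and that under it information acts only through the top age $A$. In particular, some Gittins policy is log-tail-optimal exactly when $A=0$, in which case FCFS is itself a Gittins policy.

For non-deterministic sizes in that class, the answer to Question 1.3 is to report whether the job is among the largest $p^*$-fraction. No richer information, given on arrival or during service, yields a better decay rate.

### 10.2 What Remains Open

Our light-tailed results concern decay rates, not leading constants. Distributions between our two classes, such as the lognormal, are covered only by Theorem 4.3. It would also be useful to know which of the information structures with the best decay rate has the smallest mean response time.

## Appendix A: Deferred Proof of Lemma 6.1

For stopping times $\tau\le\tau'\le X$, define
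$$C(\tau,\tau')=\mathbf E[\tau'-\tau]-w\,\mathbf P[\tau<\tau'=X].$$
This is additive over consecutive intervals, because $\mathbf 1(\tau<\tau'=X)=\mathbf 1(\tau'=X)-\mathbf 1(\tau=X)$.

Write $H=H_w(\sigma)$. Let $\mathcal T$ be the set of stopping times $\tau$ with $\sigma\le\tau\le H$ and $C(\sigma,\tau)\le0$. It contains $\sigma$. It is closed under increasing limits $\tau_n\uparrow\tau$, because $\mathbf E[\tau_n]\to\mathbf E[\tau]$ and $\{\tau_n=X\}\subseteq\{\tau=X\}$.

Hence $\mathcal T$ has an almost surely maximal element $\tau$. To obtain one, choose $\tau_{n+1}\ge\tau_n$ in $\mathcal T$ with expectation within $1/n$ of the supremum over such choices, and take the limit.

Suppose that $\mathbf P[\tau<H]>0$. On this event $r(\tau)<w$. By (3.1), there are a stopping time $\tau'$ and an $\mathcal F_\tau$-measurable subset of $\{\tau<H\}$, of positive probability, on which
$$\mathbf E[\tau'-\tau\mid\mathcal F_\tau]<w\,\mathbf P[\tau'=X\mid\mathcal F_\tau].$$
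Redefine $\tau'=\tau$ off this subset. Then $C(\tau,\tau')<0$.

Let $\tau''=\min\{\tau',H\}$. On the event $\{\tau''<\tau'\}\in\mathcal F_{\tau''}$ we have $\tau''=H<X$, so $r(\tau'')\ge w$. By (3.1), $C(\tau'',\tau')\ge0$. Additivity gives $C(\tau,\tau'')<0$. So $\tau''$ belongs to $\mathcal T$, is at least $\tau$, and differs from $\tau$ with positive probability. This contradicts maximality.

Therefore $H\in\mathcal T$, and so $\mathbf E[H-\sigma]\le w\,\mathbf P[\sigma<X]$. For $\Gamma\in\mathcal F_\sigma$, apply this to the stopping time that equals $\sigma$ on $\Gamma$ and $X$ elsewhere. The result is $\mathbf E[H-\sigma;\,\Gamma]\le w\,\mathbf P[\Gamma]$, which is the first claim.

For the second claim, note that $H_w(b)=H_w(a)$ whenever $a\le b<a+Z_w(a)$. So for $n\ge0$,
$$Z_w(a)^{n+1}=(n+1)\int_a^\infty\mathbf 1\big(b<a+Z_w(a)\big)\,Z_w(b)^n\,db.$$
The indicator is $\mathcal F_b$-measurable. Conditioning on $\mathcal F_b$ inside the integral and using the first claim, induction on $n$ gives $\mathbf E[Z_w(a)^n\mid\mathcal F_a]\le n!\,w^n$ for all $a$. Summing the exponential series completes the proof. ∎
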